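\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Using an Exchange of Letters to Validate Compression-Based Rank Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ryabko and Schmidhuber that an ideal data compressor yields a rank test for homogeneity which is valid against all alternatives. The test compresses the word of sample labels read off the sorted data. Under an alternative, one letter is over-represented in an initial part of this word. Exchanging a few letters between this part and the rest leads to a much larger class of words. So the class of the observed word is small, and its members are compressible. The only estimate needed is a bound on one ratio of factorials.

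The argument works whenever each sample grows faster than the logarithm of the total size, and it covers component independence as well. A one-bit correction to the original Type~I bound is included.
\end{abstract}

\section{Introduction}
This note concerns two nonparametric problems. In homogeneity testing one has to decide whether independent samples come from a common distribution. In component independence testing one has to decide, from a sample of random vectors, whether their components are independent. The distributions are arbitrary in both cases.

Ryabko and Schmidhuber \cite{rs} treat both problems with data compressors, building on earlier compression-based tests such as those of \cite{ra}. They sort the pooled data, replace each observation by the label of its sample, and reject homogeneity if the resulting word compresses well. Their main theorem bounds the Type~I error for every compressor, and shows that the Type~II error vanishes for a compressor that attains Kolmogorov complexity.

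Their proof, the only earlier one we know of, cuts the word in two and describes each part by its letter counts and its position in a list (enumerative coding \cite{cover}). The main task is to show that this description is shorter than the rejection threshold. For this, the threshold is bounded below by an entropy using Stirling's formula, the two parts of the description are bounded above by entropies, Jensen's inequality produces a gap, and the gap is bounded away from zero uniformly in four parameters.

In this note we keep the cut and the description, and remove all four of those steps. Neither the threshold nor the description length is ever evaluated. Instead, the number of words with the observed counts is divided by the number of words with slightly shifted counts, and almost everything cancels. Bounding a probability by comparing it with neighbouring terms is an old idea, going back to Jacob Bernoulli's proof of the law of large numbers (see \cite{sen}). The odds ratio, which emerges from our comparison, also appears in bounds for Fisher's exact test \cite{ham}. What we add is the observation that one such comparison is enough to prove the theorem.

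The shorter proof gives more. In \cite{rs} the ratio of the sample sizes has to stay in a compact subinterval of $(0,1)$, whereas here the smaller size need only outgrow the logarithm of the total. This condition is sharp (Remark~\ref{rem:sharp}). The proof also applies to the dependent sample that arises in the test for component independence.

One assertion of \cite{rs} cannot be proved as printed. For a general injective code the Type~I error at nominal level $\alpha$ can be close to $2\alpha$ (Remark~\ref{rem:bit}). Lowering the threshold by one bit restores level $\alpha$, and we treat both thresholds.

\section{Homogeneity testing}
Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_k$ be jointly independent samples from distributions $F_X$ and $F_Y$ on $\R^d$. The hypotheses are $H_0\colon F_X=F_Y$ and $H_1\colon F_X\ne F_Y$. Logarithms are binary, $|w|$ is the length of a word $w$, and
$$
n:=m+k,\qquad \mu:=\min(m,k),\qquad N:=\frac{n!}{m!\,k!}.
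$$
A {\em code} $\phi$ is an injective map from finite binary words to finite binary words.

For $d=1$, sort the $n$ observations, putting tied ones in uniformly random order. Writing 0 for each $X_i$ and 1 for each $Y_i$ gives a word $A$, one of the $N$ words with $m$ zeros and $k$ ones.

For $d>1$, first apply to each observation the map $\tau\colon\R^d\to\R$ that interleaves the binary digits of the coordinates. (Signs and integer parts can be handled, for instance, by mapping each coordinate homeomorphically onto $(0,1)$ beforehand.) All we use is that $\tau$ is Borel and has a Borel left inverse, which separates the digits again. A distribution can therefore be recovered from its image under $\tau$. So $\tau$ preserves both $H_0$ and $H_1$, and in this section we may assume $d=1$.

\begin{definition}[Homogeneity tests $G_\phi$ and $G^-_\phi$]
Let $\phi$ be a code and $\alpha\in(0,1]$. The test $G_\phi$ of \cite{rs} rejects $H_0$ if and only if
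$$
|\phi(A)|\le\log\alpha N.
$$
The test $G^-_\phi$ rejects $H_0$ if and only if $|\phi(A)|\le\log\alpha N-1$.
\end{definition}

The Type~I error is controlled by the standard count of short codewords; compare \cite{rs,ra,mmr}.

\begin{proposition}[Type I error]\label{prop:1}
Under $H_0$, for every code $\phi$, the probability of rejection is less than $\alpha$ for $G^-_\phi$ and less than $2\alpha$ for $G_\phi$. If $\phi$ is prefix-free, it is at most $\alpha$ for $G_\phi$ too.
\end{proposition}
\begin{proof}
Under $H_0$ all $n!$ orderings of the observations are equally likely, so $A$ is uniform on its $N$ possible values. Fewer than $2^{L+1}$ binary words have length at most $L$. Since $\phi$ is injective, $P(|\phi(A)|\le L)<2^{L+1}/N$, which gives the first two bounds. A prefix-free code satisfies Kraft's inequality $\sum_w2^{-|\phi(w)|}\le1$, so it has at most $2^L$ codewords of length at most $L$. This gives the third.
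\end{proof}

\begin{remark}\label{rem:bit}
The factor $2$ cannot be reduced. Take $\alpha=1/2$, $k=1$ and $m=2^{j+1}-1$, so that $N=2^{j+1}$ and $\log\alpha N=j$. Starting from any code, prepend $j+1$ zeros to every codeword. Then reassign to $N-2$ of the possible values of $A$ the $N-2$ nonempty words of length at most $j$. The Type~I error of $G_\phi$ is now $1-2^{-j}$. No codeword has grown by more than $j+1$ bits, so the example applies also to the ideal codes defined next.
\end{remark}

Let $C(w)$ be the Kolmogorov complexity of $w$, the length of a shortest program for $w$ on a fixed optimal machine \cite{lv}. Only its defining property is needed: for every partial computable function $D$ there is a constant $c_D$ such that $C(w)\le|u|+c_D$ whenever $D(u)=w$.

\begin{definition}[Ideal codes]
A code $\phi$ is {\em ideal} if there is a constant $c$ such that $|\phi(w)|\le C(w)+c$ for all words $w$.
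\end{definition}

From now on the sample sizes grow in such a way that
\begin{equation}\label{eq:size}
\mu/\log n\to\infty.
\end{equation}
This includes the setting of \cite{rs} and the case $m=k\to\infty$.

Given $x\in\R$, call the part of $A$ that comes from observations in $(-\infty,x]$ its {\em head}, and the remaining part its {\em tail}. Let the head contain $a$ zeros and $b$ ones. Under $H_1$ we can fix an $x$ at which the two distribution functions differ, and the law of large numbers gives
\begin{equation}\label{eq:freq}
a/m\to p,\quad b/k\to q\quad\text{in probability, for some constants }p\ne q.
\end{equation}
Nothing else about the data will be used.

\begin{proposition}[Type II error]\label{prop:2}
Let $\phi$ be ideal and $\alpha\in(0,1]$. If (\ref{eq:size}) and (\ref{eq:freq}) hold, then both $G_\phi$ and $G^-_\phi$ reject with probability tending to~$1$, whether or not the observations are independent.
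\end{proposition}
\begin{proof}
The argument is symmetric in the two letters, so let $p>q$. The tail contains $a':=m-a$ zeros and $b':=k-b$ ones. The number of words whose head and tail have these four counts is
$$
M=\frac{(a+b)!}{a!\,b!}\cdot\frac{(a'+b')!}{a'!\,b'!}.
$$
The word $A$ can be computed from the four counts, written in self-delimiting form, followed by its lexicographic index among these $M$ words. Hence
\begin{equation}\label{eq:descr}
|\phi(A)|\le\log M+O(\log n),
\end{equation}
with a constant that depends only on $\phi$.

Put $s:=\lceil\sqrt{\mu\log n}\,\rceil$. By (\ref{eq:size}), $s/\mu\to0$ and $s/\log n\to\infty$. Since $p>0$ and $q<1$, we have $a>s$ and $b'>s$ with probability tending to~1. On this event, exchange $s$ zeros of the head for $s$ ones of the tail, and let $M'$ be the number of words with the new counts $a-s$, $b+s$, $a'+s$, $b'-s$. These words still have $m$ zeros and $k$ ones, so $M'\le N$. The lengths of the head and the tail have not changed, so
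\begin{equation}\label{eq:main}
\begin{split}
\frac MN\le\frac M{M'}
&=\frac{(a-s)!}{a!}\cdot\frac{(b+s)!}{b!}\cdot\frac{(a'+s)!}{a'!}\cdot\frac{(b'-s)!}{b'!}\\
&\le\left(\frac{a'+s}{a-s}\cdot\frac{b+s}{b'-s}\right)^{s}.
\end{split}
\end{equation}
By (\ref{eq:freq}) and $s/\mu\to0$, the expression in the last parentheses tends in probability to $\frac{1-p}{p}\cdot\frac{q}{1-q}$, which is less than 1 because $q<p$. Fix $\rho$ strictly between this limit and~1. With probability tending to~1 we have $M\le\rho^sN$, and then (\ref{eq:descr}) gives
$$
|\phi(A)|-\log N\le-s\log(1/\rho)+O(\log n).
$$
The right-hand side tends to $-\infty$, so it is eventually below $\log\alpha-1$.
\end{proof}

Propositions~\ref{prop:1} and~\ref{prop:2} together give the main theorem.

\begin{theorem}\label{th:1}
For every code $\phi$ and every $\alpha\in(0,1]$, the Type~I error of $G^-_\phi$ is at most $\alpha$. That of $G_\phi$ is less than $2\alpha$, and at most $\alpha$ if $\phi$ is prefix-free. If $\phi$ is ideal, then for all distributions $F_X\ne F_Y$ on $\R^d$ the Type~II errors of both tests tend to $0$ as the sample sizes grow subject to~(\ref{eq:size}).
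\end{theorem}

\begin{remark}[More than two samples]
The theorem holds for any fixed number $r$ of samples, of sizes $m_1,\dots,m_r$. Now $A$ is a word over $r$ letters, codes map such words to binary words, $n=\sum_im_i$, $\mu=\min_im_i$ and $N=n!/\prod_im_i!$. The proof of Proposition~\ref{prop:1} is unchanged. In Proposition~\ref{prop:2}, give the labels $0$ and $1$ to two samples with different distributions, and describe all $2r$ letter counts of the head and the tail. Then $M$ is a product of two multinomial coefficients. Only zeros and ones are exchanged, so the factorials belonging to the other letters cancel and (\ref{eq:main}) holds as written.
\end{remark}

\begin{remark}[Sharpness of (\ref{eq:size})]\label{rem:sharp}
For no code and no constant $K$ can (\ref{eq:size}) be relaxed to $n\to\infty$, $\mu\ge K\log n$. To see this, fix $\epsilon>0$, and let $F_Y$ be uniform on $[0,1]$ and $F_X$ uniform on $[0,2^{-\epsilon}]$. Comparing densities with the case $F_X=F_Y$ shows that each value of $A$ has probability at most $2^{\epsilon m}/N$.

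Given $m$, let $k$ run over the integers in $[L,L+L/m]$, where $L=\lceil2^{2\epsilon m}\rceil$. On this range $N=\prod_{i\le m}(k+i)/i$ lies between its first value $N_0$ and $eN_0$. By injectivity, $G_\phi$ rejects fewer than $2eN_0$ words for all these $k$ together, so the rejection probabilities sum to at most $2e\,2^{\epsilon m}$. There are at least $L/m$ of them, so for some $k=k(m)$ the probability of rejection is at most $2em\,2^{-\epsilon m}\to0$. Along this sequence $\mu/\log n\to1/(2\epsilon)$, which exceeds $K$ for small $\epsilon$.
\end{remark}

\section{Component independence testing}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with distribution $F_Z$ on $\R^d=\R^{d_1}\times\dots\times\R^{d_r}$, and write $Z_i=(Z_i^1,\dots,Z_i^r)$. Let $Q$ be the product of the $r$ marginals of $F_Z$. The hypotheses are $H_0\colon F_Z=Q$ and $H_1\colon F_Z\ne Q$.

Following \cite{rs}, put $m=\lfloor n/2\rfloor$ and $k=n-m$. Draw uniformly random permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,k\}$, independently of each other and of the data, and set
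$$
X_i:=Z_i\quad(i\le m),\qquad
Y_i:=\bigl(Z^1_{m+\pi_1(i)},\dots,Z^r_{m+\pi_r(i)}\bigr)\quad(i\le k).
$$

\begin{definition}[Component independence tests $I_\phi$ and $I^-_\phi$]
These are the tests $G_\phi$ and $G^-_\phi$, respectively, run on the samples $X$ and $Y$ just defined.
\end{definition}

Under $H_1$ the $Y_i$ need not be independent, so Theorem~\ref{th:1} does not apply directly. Proposition~\ref{prop:2}, however, needs only the convergence of two frequencies.

\begin{theorem}
For every code $\phi$ and every $\alpha\in(0,1]$, the Type~I error of $I^-_\phi$ is at most $\alpha$. That of $I_\phi$ is less than $2\alpha$, and at most $\alpha$ if $\phi$ is prefix-free. If $\phi$ is ideal, then under every alternative the Type~II errors of both tests tend to $0$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Under $H_0$ all the $Z_i^j$ are independent. Given the permutations, $X_1,\dots,X_m,Y_1,\dots,Y_k$ are thus i.i.d.\ with distribution $Q$, and Proposition~\ref{prop:1} applies.

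Under $H_1$ the images of $F_Z$ and $Q$ under $\tau$ differ. So for some $x$ the set $S=\{z:\tau(z)\le x\}$ has $p:=F_Z(S)\ne q:=Q(S)$. The law of large numbers gives $a/m\to p$ in probability. For $i\ne i'$, any two of the $2r$ indices $\pi_j(i),\pi_j(i')$, $1\le j\le r$, coincide with probability at most $1/k$. Given permutations for which they are all distinct, $Y_i$ and $Y_{i'}$ are independent with distribution $Q$. Therefore, uniformly in $i\ne i'$,
$$
P(Y_i\in S)=q+O(1/k),\qquad P(Y_i\in S,\ Y_{i'}\in S)=q^2+O(1/k).
$$
Since $b=\#\{i:Y_i\in S\}$, it follows that $E(b/k-q)^2=O(1/k)$. Thus (\ref{eq:freq}) holds. So does (\ref{eq:size}), because $\mu=\lfloor n/2\rfloor$, and Proposition~\ref{prop:2} applies.
\end{proof}

\end{document}
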